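# Dividing a Cake with Unequal Entitlements: How Many Intervals Does Each Agent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval cake is shared by $n$ agents with nonatomic value measures, and agent $i$ must get at least a fraction $t_i>0$ of its value, where $\sum_i t_i=1$. Earlier work bounds the total number of cuts, but not how the fragments are spread among the agents. We show that there is always such a division in which every agent $i$ gets at most $nt_i+O(1+n^{0.99}t_i)$ intervals. For every entitlement vector, agent $i$ may need $\lceil nt_i\rceil$ intervals, so the bound is tight up to a factor $1+o(1)$ and an additive constant.

## 1 Introduction

In *cake-cutting*, which goes back to Steinhaus [12], a divisible resource is shared by $n$ agents who disagree about the values of its parts. When the resource is land or time, an agent also cares about how fragmented her share is. With equal entitlements this causes no difficulty: everyone can get a single interval that she values at $1/n$ of the cake or more.

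Now let agent $i$ be entitled to a fraction $t_i$. A division that gives every agent at least her entitlement, by her own measure, is called *$t$-proportional*. Segal-Halevi [9] showed that such a division may need $2n-2$ cuts and never needs more than $O(n\log n)$. Crew, Narayanan and Spirkl [2] lowered the upper bound to $3n-4$.

The reason given in [9] for counting cuts is to keep the agents from receiving crumbs. A bound on the total does this only on average. If a thousand partners divide a strip of land, a bound of three thousand cuts does not stop one small partner from getting hundreds of scattered lots. We therefore ask:

> *How few intervals can be promised to each agent, with all the promises kept in one $t$-proportional division?*

Cloning gives a weak answer. If the entitlements have a common denominator $D$, agent $i$ gets at most $Dt_i$ intervals, but $D$ is not bounded in terms of $n$. Using only $\lceil nt_i\rceil$ clones of each agent may cost an agent about half of her entitlement. The papers [2, 9] state no individual bound beyond what follows from the total, and Cseh and Fleiner [3] count queries. A limit on the number of intervals per agent is studied in [10], for equal entitlements on a disconnected cake.

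This paper gives the following bounds, for arbitrary positive entitlements.

- **Lower bound:** for every $t$ and $i$, agent $i$ may need $\lceil nt_i\rceil$ intervals, and for some $t$ she may need more (Section 3).
- **Upper bound:** there is always a $t$-proportional division in which every agent $i$ gets at most $nt_i+O(1+n^{0.99}t_i)$ intervals (Sections 4 and 5).

In particular, every agent with entitlement $O(1/n)$ gets a bounded number of intervals, whatever the number of other agents and their entitlements. The two bounds differ by an additive constant when $t_i\le n^{-0.99}$, and their ratio tends to $1$ whenever $nt_i\to\infty$. Summing over the agents gives $O(n)$ cuts, though with a worse constant than in [2]. The proof is existential, and its constants and exponents are not optimized.

## 2 Definitions

The cake is $C=[0,1]$. Agent $i\in\{1,\dots,n\}$ has a nonatomic Borel probability measure $V_i$ on $C$ and an entitlement $t_i>0$, with $\sum_i t_i=1$. All measures below are finite, nonnegative and nonatomic, and finite sets of points are ignored.

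A *piece* is a finite union of intervals. We write $\|X\|$ for the number of intervals of a piece $X$. Both $\|X\cup Y\|$ and $\|X\setminus Y\|$ are at most $\|X\|+\|Y\|$. A piece $A\subseteq R$ is an *$r$-fraction of $R$ for $\mu$* if $\mu(A)=r\mu(R)$.

A partition of $C$ into pieces $X_1,\dots,X_n$ is *$t$-proportional* if $V_i(X_i)\ge t_i$ for all $i$. It suffices to find disjoint pieces with this property. Each unallocated interval can then be attached to an adjacent allocated one, which increases no $\|X_i\|$.

Constants in $O(\cdot)$ are absolute, and constants in $O_d(\cdot)$ depend only on $d$.

## 3 Lower Bound

Part (a) below uses the valuations of [9, Theorem 1]. Part (b) adds the periodic example familiar from the universal chord theorem.

**Theorem 1.** *Let $n\ge2$.*

*(a) For every $t$ and $i$, there are value measures for which every $t$-proportional division has $\|X_i\|\ge\lceil nt_i\rceil$.*

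*(b) There are value measures and entitlements with $t_1<1/n$ for which every $t$-proportional division has $\|X_1\|\ge2$.*

*Proof.* (a) The cake consists of $n$ blocks, each worth $1/n$ to agent $i$, with $n-1$ separators between them. Each other agent has her own separator and values nothing else. An interval of $X_i$ cannot contain a separator, so it is worth at most $1/n$ to agent $i$.

(b) Take $n-1$ blocks, with separators belonging to agents $3,\dots,n$. Each block consists of five subintervals of equal length. Before normalization, agent 1 values them at $1,1,1,1,1$ and agent 2 at $0,1,0,1,0$, with constant density in each. Let $t_1=\frac{2}{5(n-1)}$, and choose the other entitlements so that $t_2>1-\frac1{2(n-1)}$.

A single interval for agent 1 must cover at least two fifths of one block. It is then worth at least $\frac1{2(n-1)}$ to agent 2, who cannot be satisfied. ∎

## 4 Upper Bound: Within a Constant Factor

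We use the following result.

**Theorem** (Stromquist and Woodall [13]). *Given $k\ge2$ measures on a circle and $r\in[0,1]$, some union of at most $k-1$ arcs is an $r$-fraction of the circle for all $k$ measures.*

To *stretch* a piece $R$, rescale each of its intervals to length $1$ and lay them end to end. An interval of length $\ell$ in the stretched piece corresponds to at most $\ell+2$ intervals of $R$. The same holds for an arc when the two ends are identified.

**Lemma 1.** *Let $R$ be a piece with $d\ge1$ measures, and let $r_1,\dots,r_p>0$ sum to $1$. Then $R$ can be partitioned into $A_1,\dots,A_p$, where $A_k$ is an $r_k$-fraction for all $d$ measures and $\|A_k\|\le r_k\|R\|+2dp$.*

*Proof.* First let $p=2$. Stretch $R$, identify its ends, and apply the Stromquist–Woodall theorem to the $d$ measures and length. The part $A_k$ consists of at most $d$ arcs of total length $r_k\|R\|$, so $\|A_k\|\le r_k\|R\|+2d$. For larger $p$, cut off the parts one at a time. Each step adds at most $2d$ to the error. ∎

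The next lemma reduces a division problem to problems of bounded size. It halves the cake repeatedly, as Even and Paz [4] do, and lets an agent take part in both halves, as in [2]. Each halving balances some measures while respecting the agents' preferences. Such a combination appears in [7], and is used recursively for equal entitlements in [8]. The new ingredient is a set of *buffers*, which ensures that no claim is split twice.

A *claim* consists of a measure and a positive *size*. *Breaking* a claim replaces it by two *fragments* with the same measure and the same total size.

**Lemma 2.** *Let $R$ be a piece with $d\ge0$ auxiliary measures, and let $u>0$. Consider claims of total size $1$, each labeled a host or a guest. Suppose that each host has size in $[u/8,u]$, and that there are $m$ guests, each of size at most $u$, with total size at most $1/2$.*

*Then for some $\rho<74u$ there is a partition of $R$ into $1/\rho$ pieces, called plots, with the following property. After breaking some hosts, once each, the claims can be assigned to the plots so that for every plot $P$:*

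1. *the sizes assigned to $P$ sum to $\rho$, and $\mu(P)\ge\rho\mu(R)$ for the measure $\mu$ of each claim assigned to $P$;*
2. *$P$ has at most $600$ hosts and fragments, and at most $\rho m+3$ guests;*
3. *$P$ is a $\rho$-fraction of $R$ for every auxiliary measure, and $\|P\|\le\rho\|R\|+O_d(1)$.*

*Proof.* Start with $P=R$ and $\rho=1$. While $\rho\ge74u$, we split every plot in two and halve $\rho$. Put $D=d+38$. We maintain item 1, the equalities in item 3, and the following invariant:

$(*)$ $P$ has at most two fragments and at most $\rho m+3$ guests. Its guests have total size at most $\rho/2+3u$. Also $\|P\|\le\rho\|R\|+4(D+1)$.

Suppose $\rho\ge74u$. The unbroken hosts in $P$ have total size at least $\rho/2-5u\ge32u$, so there are at least $32$ of them. Choose $32$ as buffers; their total size is at least $4u$. Call the claims in $P$ other than buffers and fragments *free*. Let free claim $j$ have measure $\mu_j$ and size $s_j$.

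*Splitting the plot.* We use the standard parametrization of signed partitions [1, 5]. A point $z$ of the unit sphere $S^D\subset\mathbb R^{D+1}$ cuts the stretched $P$ into consecutive intervals of lengths $\|P\|z_k^2$. The $k$-th interval goes to $A$ if $z_k>0$ and to $B$ otherwise. For every measure $\mu$, the function $g_\mu(z)=\mu(A)-\mu(B)$ is continuous and odd.

For $\eta>0$, let $x_j$ be $g_{\mu_j}(z)/\eta$ truncated to $[-1,1]$. By the Borsuk–Ulam theorem, any $D$ continuous odd real functions on $S^D$ have a common zero. So there is a $z$ at which $g_\mu(z)=0$ for stretched length, for the auxiliary measures, and for the measures of the at most $34$ buffers and fragments, and at which
$$\sum_{j\text{ guest}}x_j=0,\qquad \sum_{j\text{ guest}}s_jx_j=0,\qquad \sum_{j\text{ free}}s_jx_j=0.\tag{1}$$
Let $\eta\to0$ along a subsequence on which $z$ and all $x_j$ converge. In the limit these equations still hold, and $x_j$ is the sign of $g_{\mu_j}(z)$ whenever $g_{\mu_j}(z)\ne0$. Fix this $z$. Since length is halved, $\|A\|$ and $\|B\|$ are at most $\|P\|/2+2(D+1)$.

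*Assigning the free claims.* Let the $x_j$ with $g_{\mu_j}(z)=0$ vary in $[-1,1]$ subject to (1). At a vertex of this polytope, at most three of them differ from $\pm1$. Round these to a nearest sign. Send free claim $j$ to $A$ if $x_j=1$ and to $B$ if $x_j=-1$. Every free claim then values its side at half of $P$ or more.

The three sums in (1) now have absolute values at most $3$, $3u$ and $3u$. The first two bounds give the guest conditions of $(*)$ for both sides, with $\rho/2$ in place of $\rho$.

*Assigning the other claims.* Fragments and buffers value $A$ and $B$ equally. Send at most one fragment to each side. The total sizes on the two sides now differ by at most $4u$. Line up the buffers and cut the line at the point that makes both totals exactly $\rho/2$. This breaks at most one buffer, so each side has at most two fragments. The invariant is restored.

A fragment is never a buffer, so no host is broken twice. At the end $\rho<74u$, so a plot has fewer than $8\cdot74$ unbroken hosts and at most two fragments. ∎

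**Theorem 2.** *Let $R$ be a piece with $d$ auxiliary measures. Let $m$ agents have measures $\mu_j$ and shares $s_j>0$ with $\sum_j s_j\le1$. There are disjoint pieces $X_j\subseteq R$ such that $\mu_j(X_j)\ge s_j\mu_j(R)$, each $X_j$ is an $s_j$-fraction of $R$ for the auxiliary measures, and*
$$\|X_j\|\le s_j\|R\|+O_d(1+ms_j).$$

*Proof.* By adding a dummy agent we may assume that the shares sum to $1$. Let $u=1/m$. An agent with $s_j<u/2$ becomes a guest claim. Any other agent becomes $\lceil ms_j\rceil$ equal host claims, whose size lies in $[u/2,u]$.

Apply Lemma 2. Since $\rho m<74$, each plot has $O(1)$ claims. Divide it by Lemma 1, using the measures of these claims and the auxiliary measures, so that a claim of size $a$ gets an $(a/\rho)$-fraction. That part has at most $a\|R\|+O_d(1)$ intervals. Now sum over the at most $2\lceil ms_j\rceil$ claims and fragments of agent $j$. ∎

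With $R=C$, every agent gets $O(1+nt_i)$ intervals.

## 5 Upper Bound: The Optimal Leading Term

**Theorem 3.** *There is an absolute constant $c$ such that, for every $n$, all nonatomic value measures and all positive entitlements $t$, some $t$-proportional division satisfies*
$$\|X_i\|\le nt_i+c\,(1+n^{0.99}t_i)\qquad\text{for all } i.$$

In Theorem 2, each interval of $R$ costs agent $j$ only $s_j$ intervals, but each other agent costs her $O(s_j)$. To remove this factor, we serve agents who need very little cake with about one interval each (Lemmas 3 and 4). We separate the others into groups of similar entitlement, whose members cost one another only an additive constant. This separation is only approximately fair, and Lemma 5 repairs the error.

We use two more standard facts.

- *The Shapley–Folkman lemma* [11]. If $S_1,\dots,S_m\subseteq\mathbb R^k$ and $y\in\sum_j\operatorname{conv}S_j$, then $y=\sum_jy_j$, where $y_j\in\operatorname{conv}S_j$ for all $j$ and $y_j\in S_j$ for all but at most $k$ indices.
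- *Hoeffding's inequality* [6]. A sum of independent random variables with values in $[0,v_l]$ differs from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_lv_l^2)$.

**Lemma 3.** *In the setting of Theorem 2, suppose that $s:=\sum_js_j\le\varepsilon<1$, and put $W=\|R\|+m$. There are disjoint pieces $X_j\subseteq R$ with $\mu_j(X_j)\ge s_j\mu_j(R)$, whose union is an $s$-fraction of $R$ for the auxiliary measures, and*
$$\|X_j\|=O_d(1+Ws_j/\varepsilon),\qquad \sum_j\|X_j\|\le m+O_d(1+\varepsilon m+Ws/\varepsilon).$$

*Proof.* We may assume $\mu_j(R)>0$, since otherwise $\mu_j$ can be replaced by length. Theorem 2 with shares $s_j/\varepsilon$ gives disjoint pieces $D_j$ with $k_j:=\|D_j\|=O_d(1+Ws_j/\varepsilon)$. We shrink them by averaging over arcs, as in the two-agent case of [2].

Let $F_j(x)=\mu_j(D_j\cap[0,x])/\mu_j(D_j)$. For $z\in(0,1)$, say that $x\in D_j$ is *selected* if $F_j(x)\in[z,z+\varepsilon)$ modulo $1$. Let $D_j(z)$ be the set of selected points. Then
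$$\mu_j(D_j(z))=\varepsilon\mu_j(D_j)\ge s_j\mu_j(R).$$
Every interval of $D_j(z)$ starts either at a selected left endpoint of $D_j$ or at the first point where $F_j$ reaches $z$. Let $N_j(z)$ be one plus the number of selected left endpoints. Thus $\|D_j(z)\|\le N_j(z)\le1+k_j$.

For uniformly random $z$, each point is selected with probability $\varepsilon$. So, if $\lambda_1,\dots,\lambda_d$ are the auxiliary measures, the vector
$$v_j(z)=\big(N_j(z),\lambda_1(D_j(z)),\dots,\lambda_d(D_j(z))\big)$$
has mean $(1+\varepsilon k_j,\ s_j\lambda_1(R),\dots,s_j\lambda_d(R))$. This mean lies in the convex hull of the range of $v_j$. By the Shapley–Folkman lemma, the sum of the means equals $\sum_jy_j$, where all but at most $d+1$ of the $y_j$ have the form $v_j(z_j)$. For these agents put $X_j=D_j(z_j)$.

For an exceptional agent, Carathéodory's theorem gives a convex combination $y_j=\sum_{a=1}^{d+2}p_av_j(z_{ja})$. The sets $D_j(z_{ja})$ cut $D_j$ into $O_d(1)$ pieces of $O_d(k_j)$ intervals each. On each of these pieces, the function $\varphi=\sum_ap_a\mathbf 1_{D_j(z_{ja})}$ is constant. Use Lemma 1 to take a $\varphi$-fraction of each piece for $\mu_j,\lambda_1,\dots,\lambda_d$, and let $X_j$ be the union. Then $\mu_j(X_j)=\varepsilon\mu_j(D_j)$, the auxiliary measures of $X_j$ are the last $d$ coordinates of $y_j$, and $\|X_j\|=O_d(k_j)$.

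The union of all $X_j$ therefore has the required auxiliary measures. Finally, $\sum_j\|X_j\|\le\sum_j(1+\varepsilon k_j)+O_d(\max_jk_j)$, which gives the stated bound. ∎

**Lemma 4.** *Let $0<\varepsilon\le1/6$. A piece $R$ is shared by some hosts and $m$ guests, with measures $\mu_j$ and positive shares $s_j$ summing to $1$. Put $W=\|R\|+m$. Suppose that, for some $u$, the hosts' shares lie in $[u/8,u]$ and the guests' shares are at most $\min(u,3\varepsilon^2/W)$. Then there are disjoint pieces $X_j\subseteq R$ with $\mu_j(X_j)\ge s_j\mu_j(R)$, such that each guest gets $O(1)$ intervals and each host $j$ gets at most $(1+O(\varepsilon))Ws_j+O(1)$.*

*Proof.* The guests' shares sum to at most $3\varepsilon^2\le1/2$, so Lemma 2 applies with $d=0$. A plot $P$ with $m_P$ guests has $\|P\|+m_P\le\rho W+O(1)$. If $\rho W<3$, then $P$ has $O(1)$ intervals and $O(1)$ claims, and Lemma 1 divides it with $O(1)$ intervals per claim.

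Otherwise $m_P\le2\rho W$. Each guest needs a share $s_j/\rho\le3\varepsilon^2/(\rho W)$ of $P$, and these shares sum to some $\sigma\le6\varepsilon^2\le\varepsilon$. Serve the guests by Lemma 3, with the measures of the at most $600$ hosts and fragments in $P$ as auxiliary measures. Each guest gets $O(1)$ intervals. What remains is a $(1-\sigma)$-fraction of $P$ for these measures, and it has at most $(1+O(\varepsilon))\rho W+O(1)$ intervals.

Divide this remainder by Lemma 1, giving a fraction $a/(\rho(1-\sigma))$ to a host or fragment of size $a$. Its part has the required value and at most $(1+O(\varepsilon))Wa+O(1)$ intervals. Each host appears in at most two plots, so the bound follows. ∎

In the next lemma, $1+\alpha_j$ and $1+\beta_j$ should be read as agent $j$'s values of two pieces. If the errors have mean zero and are not positively correlated, the gain from trading one piece for the other covers the loss that they cause.

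**Lemma 5.** *Let $\tau_j>0$ sum to $1$, and let $|\alpha_j|,|\beta_j|\le\eta\le1/4$. Suppose that*
$$\sum_j\tau_j\alpha_j=\sum_j\tau_j\beta_j=0,\qquad\sum_j\tau_j\alpha_j\beta_j\le0.$$
*Then there are positive numbers $y_j,z_j$, both $(1+O(\eta))\tau_j$, with $\sum_jy_j\le1$, $\sum_jz_j\le1$ and*
$$y_j(1+\alpha_j)+z_j(1+\beta_j)=2\tau_j\qquad\text{for all }j.\tag{2}$$

*Proof.* Put $a_j=(\alpha_j+\beta_j)/2$, $b_j=(\alpha_j-\beta_j)/2$ and $r_j=(a_j^2-2b_j^2)/(1+a_j)$. Define
$$y_j=\tau_j(1-a_j+2b_j+r_j),\qquad z_j=\tau_j(1-a_j-2b_j+r_j).$$
Since $|a_j|+|b_j|\le\eta$, these are positive and of the stated size. The left side of (2) equals
$$2\tau_j\big[(1-a_j+r_j)(1+a_j)+2b_j^2\big]=2\tau_j.$$
Both $\sum_jy_j$ and $\sum_jz_j$ equal $1+\sum_j\tau_jr_j$. As $a_j^2-b_j^2=\alpha_j\beta_j$, we have $\sum_j\tau_ja_j^2\le\sum_j\tau_jb_j^2$. Hence
$$\sum_j\tau_jr_j\le\tfrac43\sum_j\tau_ja_j^2-\tfrac85\sum_j\tau_jb_j^2\le0.\qquad∎$$

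*Proof of Theorem 3.* For bounded $n$ the result follows from Theorem 2, so assume that $n$ exceeds a large absolute constant. Put
$$\varepsilon=1/\lfloor n^{1/100}\rfloor,\qquad\gamma=\varepsilon^6,\qquad\theta=\varepsilon^{20},\qquad M=\varepsilon^{-45}.$$
Note that $M\theta^2=\varepsilon^{-5}$ and $\varepsilon n\ge\varepsilon^{-99}$. It suffices to give each agent $i$ at most $(1+O(\varepsilon))nt_i+O(1)$ intervals.

The measure $\nu=\sum_j(t_j+1/n)V_j$ has total mass $2$. Cut $C$ into intervals $I_1,\dots,I_M$, called *cells*, with $\nu(I_l)=2/M$. Call an agent *concentrated* if she values some cell at $\theta$ or more, and *flat* otherwise.

**Step 1: serving the concentrated agents.** Assign each concentrated agent to one cell that she values at $\theta$ or more. Let $H_l$ be the set of agents assigned to $I_l$, and let $m_l=|H_l|$. From $\nu(I_l)=2/M$ we get
$$m_l\le\frac{2n}{M\theta},\qquad\sum_{j\in H_l}t_j\le\frac2{M\theta}.\tag{3}$$

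If $m_l\ge1$, use Lemma 1 to cut $I_l$ into $1/\varepsilon$ parts, each an $\varepsilon$-fraction for $\nu$ and for all agents in $H_l$. Each part has $O(m_l/\varepsilon)$ intervals. Choose one part $Z_l$ uniformly at random, independently for each such cell.

A flat agent's value of $\bigcup_lZ_l$ has mean at most $\varepsilon$. By Hoeffding's inequality, it exceeds $2\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\theta)<1/n$. Fix a choice for which it is at most $2\varepsilon$ for every flat agent.

Apply Lemma 3 to $Z_l$ and $H_l$, with shares $s_j=t_j/(\varepsilon\theta)$ and auxiliary measure $\nu$. By (3), these shares sum to at most $2\varepsilon^4$. Also $W=O(m_l/\varepsilon)$. Since $V_j(Z_l)\ge\varepsilon\theta$, agent $j\in H_l$ gets value at least $t_j$. By (3) again, she gets $O(1+\varepsilon^2nt_j)$ intervals, which is within her bound. Together, the agents of $H_l$ get at most $(1+O(\varepsilon))m_l+O(1)$ intervals.

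Let $U$ be the union of the pieces allocated so far, and let $\delta$ be the total entitlement of the concentrated agents. Since $\nu(Z_l)=2\varepsilon/M$, we have $\nu(U)=2\delta/(M\theta)\le\delta/2$.

If there are no flat agents, we are done. Otherwise put $C'=C\setminus U$ and, for each flat agent $j$,
$$V'_j=\frac{V_j(\,\cdot\,\cap C')}{1-V_j(U)},\qquad t'_j=\frac{t_j}{1-V_j(U)}.$$
As $V_j(U)\le2\varepsilon$, we have $t'_j=(1+O(\varepsilon))t_j$, and $V'_j(I_l)\le2\theta$ for every cell. Moreover,
$$\sum_{j\text{ flat}}t'_j\le\sum_{j\text{ flat}}t_j\big(1+2V_j(U)\big)\le1-\delta+2\nu(U)\le1.$$
If this sum is below $1$, add a dummy agent with the missing entitlement and a copy of one of the measures $V'_j$. Let $n'\le n+1$ be the number of remaining agents. Since $M\le\varepsilon n$,
$$\|C'\|+n'\le(1+O(\varepsilon))n.\tag{4}$$
It remains to give each of them a piece of $C'$ with $V'_j$-value at least $t'_j$. From now on, "agent" refers to these $n'$ agents.

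**Step 2: approximate consensus.** Flat agents can be brought to near agreement with far fewer than $n$ cuts.

*Claim A. Let $R\subseteq C'$ be a piece with $d$ auxiliary measures, where $1\le d\le2/\varepsilon$. Let $r_1,\dots,r_p\ge\gamma$ sum to $1$, where $p\le1/\varepsilon$. Then $R$ can be partitioned into $A_1,\dots,A_p$ so that $A_k$ is an $r_k$-fraction for the auxiliary measures and, for all agents $j$,*
$$|V'_j(A_k)-r_kV'_j(R)|\le\varepsilon r_k,\qquad\|A_k\|\le r_k(\|R\|+\varepsilon n).$$

To prove this, let $Q=\varepsilon^{-8}$. By Lemma 1, cut each $R\cap I_l$ into $Q$ parts that are equal for the auxiliary measures. Number the parts of each cell by an independent uniformly random permutation. The parts with a given number form a *slice*. Each slice $S$ is a $(1/Q)$-fraction of $R$ for the auxiliary measures, and
$$\|S\|\le(\|R\|+M)/Q+2dQM.$$
Since $\sum_lV'_j(I_l)^2\le2\theta$, Hoeffding's inequality gives
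$$\Pr\Big[\,|V'_j(S)-V'_j(R)/Q|>\tfrac{\varepsilon}{2Q}\Big]\le2\exp\big(-1/(4\varepsilon^2)\big).$$
There are $n'Q$ such events, so we can fix permutations for which none occurs.

Represent the slices by consecutive unit segments of $[0,Q]$, and the parts $A_k$ by consecutive segments of lengths $r_kQ$. Each $A_k$ receives some whole slices and fractions of at most two others. Cut the shared slices by Lemma 1, using the auxiliary measures.

The error in $V'_j(A_k)$ is at most $\varepsilon r_k/2$ from the whole slices, and at most $4/Q\le\varepsilon r_k/2$ from the shared ones. Finally,
$$\|A_k\|\le r_k(\|R\|+M+2dQ^2M)+4dp\le r_k\big(\|R\|+O(\varepsilon^{-62})\big).$$
This proves Claim A.

**Step 3: separating the scales.** Call an agent *tiny* if $t'_j\le\varepsilon^3/n$. Sort the other agents into classes according to which range $(b,2b]$ contains $t'_j$, where $b=2^a\varepsilon^3/n$ and $a=0,1,2,\dots$. There are at most $2\log_2n\le1/\varepsilon$ nonempty classes. Call a class *minor* if its total entitlement is below $\gamma$, and *major* otherwise.

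The minor classes have total entitlement at most $\varepsilon^5$, so together they have at most $\varepsilon^2n$ members. The tiny agents have total entitlement at most $2\varepsilon^3$. Hence the major classes have total entitlement at least $1-3\varepsilon^3$.

Attach each tiny agent to a major class, so that a class of total entitlement $T$ receives at most $\lceil n'T/(1-3\varepsilon^3)\rceil$ of them. A *group* is a class together with its attached tiny agents, and it is major or minor according to its class. Let group $g$ have total entitlement $T_g$ and $m_g$ tiny members. Then
$$m_g\le T_g(n'+\varepsilon n).\tag{5}$$

*Claim B. Let $R\subseteq C'$ be a piece. Suppose that each group names two measures, each a nonnegative linear combination of its members' measures $V'_j$. Then $R$ can be partitioned into pieces $Y_g$ such that:*

1. *$Y_g$ is a $T_g$-fraction of $R$ for the two measures named by $g$;*
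2. *$|V'_j(Y_g)-T_gV'_j(R)|\le2\varepsilon T_g$ for all $j\in g$;*
3. *$\|Y_g\|\le T_g(\|R\|+O(\varepsilon n))$, with an additional term $O(|g|)$ if $g$ is minor.*

To prove this, let $h$ be a group of largest entitlement. Then $T_h\ge\varepsilon$, so $h$ is major. Put $E=\sum_{g\text{ minor}}(\gamma-T_g)\le\varepsilon^5$. Apply Claim A with all the named measures, and with fraction $\gamma$ for each minor group, $T_h-E$ for $h$, and $T_g$ for each other group. Call the resulting parts $A_g$. For major $g\ne h$, let $Y_g=A_g$.

For minor $g$, use Lemma 1 to cut from $A_g$ a piece $Y_g$ that is a $(T_g/\gamma)$-fraction for every member of $g$ and for the two measures named by $h$. Items 1–3 hold for this $Y_g$.

Let $Y_h$ be the union of $A_h$ and the leftovers $A_g\setminus Y_g$ of the minor groups. The leftovers form an $E$-fraction of $R$ for the measures named by $h$, which gives item 1. Any agent's value of the leftovers lies in $[0,2\varepsilon^5]$, as does $EV'_j(R)$. Since $2\varepsilon^5\le\varepsilon T_h$, item 2 follows. The leftovers have at most $E(\|R\|+\varepsilon n)+O(\varepsilon^2n)$ intervals. Since $\varepsilon^2n\le T_h\varepsilon n$, item 3 follows. This proves Claim B.

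**Step 4: restoring exact fairness.** For $j\in g$ put $\tau_j=t'_j/T_g$. In this step all sums range over one group $g$. Let $\bar V_g=\sum\tau_jV'_j$.

Apply Claim A to $C'$, with fractions $1/2,1/2$ and the measures $\bar V_g$ of all groups. We get pieces $R_1,R_2$ with $\|R_1\|+\|R_2\|\le\|C'\|+\varepsilon n$ and
$$V'_j(R_1)=\frac{1+e_j}2,\qquad V'_j(R_2)=\frac{1-e_j}2,\qquad|e_j|\le\varepsilon,\qquad\sum\tau_je_j=0.$$

Apply Claim B to $R_1$, where group $g$ names $\bar V_g$ and $\sum\tau_j(1+e_j)V'_j$. Call its piece $Y_g^1$, and write $V'_j(Y^1_g)=\frac{T_g}2(1+\alpha_j)$. Item 2 gives $|\alpha_j|\le5\varepsilon$. Item 1 gives
$$\sum\tau_j\alpha_j=0,\qquad\sum\tau_j(1+e_j)(1+\alpha_j)=\sum\tau_j(1+e_j)^2.$$
Hence $\sum\tau_je_j\alpha_j=\sum\tau_je_j^2$.

Next apply Claim B to $R_2$, where group $g$ names $\bar V_g$ and $\sum\tau_j(1+\alpha_j)V'_j$. Call its piece $Y_g^2$, and write $V'_j(Y^2_g)=\frac{T_g}2(1+\beta_j)$. In the same way, $|\beta_j|\le5\varepsilon$ and
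$$\sum\tau_j\beta_j=0,\qquad\sum\tau_j(1+\alpha_j)(1+\beta_j)=\sum\tau_j(1+\alpha_j)(1-e_j).$$
Hence
$$\sum\tau_j\alpha_j\beta_j=-\sum\tau_je_j\alpha_j=-\sum\tau_je_j^2\le0.$$

So Lemma 5 applies to every group. It gives each member $j$ a share $y_j$ of $Y^1_g$ and a share $z_j$ of $Y^2_g$, both $(1+O(\varepsilon))\tau_j$. By (2), these shares together are worth exactly $T_g\tau_j=t'_j$ to her.

**Step 5: dividing within the groups.** Suppose that $g$ is minor. Divide $Y_g^1$ and $Y_g^2$ by Theorem 2, with shares $y_j$ and $z_j$ respectively. The entitlements in $g$ differ by a factor of at most $2$, so $\tau_j|g|\le2$. By item 3 of Claim B and (4), agent $j$ gets at most
$$(1+O(\varepsilon))\,\tau_jT_g\big(\|C'\|+O(\varepsilon n)\big)+O(1)\le(1+O(\varepsilon))\,nt'_j+O(1)$$
intervals.

Now suppose that $g$ is major, with range $(b,2b]$. We first arrange that at most one tiny member has a positive share in both pieces. Suppose that two tiny members $j,k$ do. Write $\pi_i=(1+\alpha_i)/(1+\beta_i)$, and assume $\pi_j\ge\pi_k$. Change $(y_j,z_j)$ by $(x,-\pi_jx)$ and $(y_k,z_k)$ by $(-x,\pi_kx)$, raising $x$ until $z_j$ or $y_k$ vanishes. This preserves (2), and neither sum of shares increases. Repeat as long as possible.

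By (5), the $\tau_j$ of the tiny members sum to at most $2\varepsilon^3$. The other members therefore hold a total share of $1-O(\varepsilon)$ in each piece. Scale up the shares in each piece, by a factor $1+O(\varepsilon)$, so that they sum to $1$.

Put $u=3b/T_g$. The shares of the non-tiny members are $(1+O(\varepsilon))\tau_j$, so they lie in $[u/8,u]$. By (2), each share of a tiny member is at most $3\tau_j\le3\varepsilon^3/(nT_g)\le u$.

For $k=1,2$, let $W_k$ be $\|Y_g^k\|$ plus the number of tiny members with a positive share in $Y^k_g$. By item 3 of Claim B, (4) and (5),
$$W_1+W_2\le T_g\big(\|C'\|+n'+O(\varepsilon n)\big)+1\le(1+O(\varepsilon))\,nT_g.$$
In particular $\varepsilon W_k\le nT_g$, so the tiny members' shares are at most $3\varepsilon^2/W_k$.

Thus Lemma 4 applies to each $Y_g^k$, with the non-tiny members as hosts and the tiny members of positive share as guests. A tiny member gets $O(1)$ intervals. Any other member gets at most
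$$(1+O(\varepsilon))\,\tau_j(W_1+W_2)+O(1)\le(1+O(\varepsilon))\,nt'_j+O(1).$$

Every flat agent now has $V'_j$-value at least $t'_j$, and hence $V_j$-value at least $t_j$. Since $t'_j=(1+O(\varepsilon))t_j$, her number of intervals is within the required bound. The dummy's piece is treated as unallocated cake. ∎

Theorem 1(b) shows that the upper bound cannot be lowered to $\lceil nt_i\rceil$. We do not know whether the term $n^{0.99}t_i$ can be removed; it matters only for agents with $t_i>n^{-0.99}$. We expect that one extra interval per agent is enough.

**Conjecture.** *For all nonatomic value measures and all positive entitlements $t$, some $t$-proportional division has $\|X_i\|\le\lceil nt_i\rceil+1$ for every agent $i$.*

For $n=2$ this holds, because two cuts suffice [9].
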